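# A One-Expectation Proof of the Regret Bound for Bandit-based Crowdsensing Data Trading

Claude

*Autonomous unpublished manuscript*

***Abstract*—CMAB-HS is a crowdsensing data trading mechanism that runs for $N$ rounds and uses upper confidence bounds to choose $K$ of $M$ sellers, each of whom senses $L$ locations. An et al. bound its expected regret by $O(MK^3\ln(NKL))$, treating the quality gaps as constants. In this paper, we give a short proof of this theorem for qualities in $[0,1]$ with fixed conditional means. We collect all estimation errors in one random variable $Y$, bound the loss of every run by a logarithmic term plus a multiple of $Y$, and take one expectation. The argument uses no tail probability and no sum of failure probabilities over rounds. It yields $O(MK\ln(NKL))$ for the unchanged mechanism.**

***Index Terms*—Crowdsensing data trading, Combinatorial multi-armed bandits, Upper confidence bound, Regret analysis**

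## I. Introduction

A crowdsensing platform buys measurements from sellers whose qualities it can learn only by hiring them. An, Xiao, Liu, Xie and Zhou [1] treat this as a Combinatorial Multi-Armed Bandit (CMAB) problem. Their mechanism, CMAB-HS, hires the sellers with the largest Upper Confidence Bound (UCB) values and sets prices through a Hierarchical Stackelberg (HS) game. We take as their main theorem the logarithmic regret bound [1, Theorem 19].

The difficulty is that the confidence radius depends on the current round and not on the horizon. Confidence intervals can therefore fail early in a run, with a probability that does not shrink as $N$ grows. The short proofs that discard a single unlikely event [7], [8] use a radius tuned to the horizon and do not apply directly.

The proof in [1] introduces auxiliary counters and sums tail probabilities over the round and $2K$ sample counts. The shortest alternative we know follows [4], [6]. It defines a failure event for each round, bounds it by a tail inequality and a union bound over sellers and sample counts, and then sums over rounds.

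We replace this analysis of failure events by one weighted sum $Y$. Since $Y$ is at least as large as each of its terms, every confidence interval is correct from time $Y/(KL)^3$ onward. Since expectation is linear, the mean of $Y$ is at most $M\pi^2/3$. Our contributions are as follows:

1) For qualities in $[0,1]$ with fixed conditional means, we prove the regret theorem from one moment bound and one deterministic lemma, both proved in full.
2) The resulting bound has $K$ in place of $K^3$. We also recover the explicit inequality in [1, Eq. (53)] for all parameter values.
3) As a supplement, we solve the pricing game by backward induction and correct a sign in [1]. This part assumes positive quality estimates and leaves the sensing times and the platform's price unconstrained.

Sec. II gives the model and Sec. III the selection rule. Sec. IV contains the proofs, Sec. V discusses earlier work, and Sec. VI concludes.

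## II. System Overview, Modeling, and Problems

### A. Modeling of Seller Selection

**Definition 1 (Sellers and Qualities).** There are $M$ sellers, $L$ Points of Interest (PoIs) and $N$ rounds, and $1\le K<M$. In round $t$ the platform selects a set $\mathcal S^t$. For each $i\in\mathcal S^t$ it then observes qualities $q^t_{i,1},\dots,q^t_{i,L}\in[0,1]$. Each $q^t_{i,l}$ has mean $q_i$ conditionally on the earlier rounds, on $\mathcal S^t$, and on $q^t_{i,1},\dots,q^t_{i,l-1}$.

Independent qualities with means $q_i$ satisfy this definition. A conditional-mean hypothesis of this kind also underlies the use of the Chernoff-Hoeffding bound in [1].

**Definition 2 (Gaps and Regret).** Let $\mathcal S^*$ be a set of $K$ sellers with the largest means, and let
$$\Delta(\mathcal S)=\sum_{i\in\mathcal S^*}q_i-\sum_{i\in\mathcal S}q_i .$$
Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive values of $\Delta(\mathcal S)$ over sets of size $K$. The expected regret is the expected total quality lost relative to always selecting $\mathcal S^*$:
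$$Reg=E\Big[L\sum_{t=1}^N\Delta(\mathcal S^t)\Big].\tag{1}$$

When $\mathcal S^*$ is unique, these are the gaps of [1]. We assume that some gap is positive, since otherwise no round loses anything.

### B. Modeling of Incentive Strategy

**Definition 3 (Pricing Game).** Fix a round. The selected sellers have estimated qualities $\bar q_i$ with average $\bar q$. The consumer chooses a price $p^J$, then the platform chooses a price $p$, and then each seller chooses a sensing time $\tau_i$. With $s=\sum_i\tau_i$, the profits of seller $i$, the platform and the consumer are
$$\Psi_i=p\tau_i-\bar q_i(a_i\tau_i^2+b_i\tau_i),\qquad \Omega=(p^J-p-\lambda)s-\theta s^2,\qquad \Phi=\omega\ln(1+\bar qs)-p^Js,$$
where $a_i,\theta,\omega>0$ and $b_i,\lambda\ge0$.

The game affects neither the selection nor the regret, and is used only in Sec. IV-B.

## III. The CMAB-HS Selection Rule

Round 1 selects all $M$ sellers, so $\Delta(\mathcal S^1)\le0$. After round $t$, let $n_i^t$ be the number of qualities observed from seller $i$, and let $\bar q_i^t$ be their average. The total number of observations is
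$$n^t=\sum_i n_i^t=L\big(M+(t-1)K\big)\ge tKL.\tag{2}$$
Round $t+1$ selects the $K$ sellers with the largest values of
$$\hat q_i^t=\bar q_i^t+\varepsilon_i^t,\qquad \varepsilon_i^t=\sqrt{\frac{(K+1)\ln n^t}{n_i^t}},\tag{3}$$
with ties broken arbitrarily. The analysis in [1] takes $n^t=tKL$, which omits part of round 1. We use the exact count.

## IV. Performance Analysis

### A. Online Performance Analysis

List the qualities of seller $i$ in the order observed as $X_{i,1},X_{i,2},\dots$, and continue the list with the constant $q_i$ after the last observation. A seller is selected before its qualities for that round are drawn, so Def. 1 gives $E[X_{i,s}\mid X_{i,1},\dots,X_{i,s-1}]=q_i$. Define
$$Z_{i,k}=\frac1{\sqrt{kL}}\sum_{s=1}^{kL}(X_{i,s}-q_i),\qquad 
Y=\sum_{i=1}^M\sum_{k=1}^N\frac{\exp\big(\tfrac32Z_{i,k}^2\big)}{k^2}.\tag{4}$$

**Lemma 4.** *For all $i$ and $k$, $E\exp(\frac32Z_{i,k}^2)\le2$. Hence $E[Y]\le M\pi^2/3$.*

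*Proof.* Let $X\in[0,1]$ have mean $q$. The function $\psi(a)=\ln Ee^{a(X-q)}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $X$ under an exponentially tilted law, which is at most $1/4$. Thus $\psi(a)\le a^2/8$. Applying this conditionally to each of the $kL$ terms of $Z=Z_{i,k}$ gives $Ee^{aZ}\le e^{a^2/8}$ for all real $a$.

Let $g$ be an independent standard normal variable. Integrating in the two possible orders gives
$$Ee^{3Z^2/2}=Ee^{\sqrt3\,gZ}\le Ee^{3g^2/8}=2 .$$
The bound on $E[Y]$ follows from $\sum_k k^{-2}\le\pi^2/6$. □

**Lemma 5.** *On every run of CMAB-HS,*
$$L\sum_{t=1}^N\Delta(\mathcal S^t)\le\Delta_{\max}\left(\frac{4M(K+1)\ln(eNKL)}{\Delta_{\min}^2}+\frac{Y}{K^3L^2}\right).\tag{5}$$

*Proof.* Round 1 loses nothing, and every other round loses at most $L\Delta_{\max}$. For $t\ge1$, call round $t+1$ *early* if $t<Y/(KL)^3$, and *late* otherwise. The early rounds lose at most the second term of (5).

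Let round $t+1$ be late. Any seller $i$ has $n_i^t=kL$ for some $k\le t$. By (4) and (2),
$$\exp\big(\tfrac32\,n_i^t(\bar q_i^t-q_i)^2\big)=\exp\big(\tfrac32Z_{i,k}^2\big)\le k^2Y\le(tKL)^3\le(n^t)^3 .$$
Taking logarithms and using $2\le K+1$, we get $|\bar q_i^t-q_i|\le\varepsilon_i^t$ for every $i$.

Suppose that this round has $\Delta(\mathcal S^{t+1})>0$. Then there are $i\in\mathcal S^*\setminus\mathcal S^{t+1}$ and $j\in\mathcal S^{t+1}\setminus\mathcal S^*$ with $q_i>q_j$. Replacing $i$ by $j$ in $\mathcal S^*$ gives a set with gap $q_i-q_j$, so $q_i-q_j\ge\Delta_{\min}$. Since $j$ was selected and $i$ was not,
$$q_j+\Delta_{\min}\le q_i\le\hat q_i^t\le\hat q_j^t\le q_j+2\varepsilon_j^t.\tag{6}$$
Hence $n_j^t\le\ell$, where $\ell=4(K+1)\ln(n^N)/\Delta_{\min}^2$. Charge the round to $j$.

The count $n_j^t$ starts at $L$ and grows by $L$ with each selection, so $j$ is charged at most $\ell/L$ times. At most $\min(M,N)$ sellers are ever charged, so the late rounds lose at most $\min(M,N)\,\ell\,\Delta_{\max}$. Finally, (2) gives $\ln n^N\le\ln(NKL)+M/(NK)$, and therefore $\min(M,N)\ln n^N\le M\ln(eNKL)$. This gives the first term of (5). □

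**Theorem 6.** *Under Defs. 1 and 2, CMAB-HS satisfies*
$$Reg\le M\Delta_{\max}\left(\frac{4(K+1)\ln(eNKL)}{\Delta_{\min}^2}+\frac{\pi^2}{3K^3L^2}\right).\tag{7}$$
*With the gaps treated as constants, this is $O(MK\ln(NKL))$, and in particular $O(MK^3\ln(NKL))$.*

*Proof.* Take expectations in (5) and apply Lemma 4. □

**Remark (the constants of [1]).** The theorem is now proved. For comparison, we check that the explicit inequality in [1, Eq. (53)] also holds with the exact count (2). It reads
$$Reg\le M\Delta_{\max}\left(\frac{4K^2(K+1)\ln(NKL)}{\Delta_{\min}^2}+1+\frac{\pi^2}{3K^{2K+1}L^{K+2}}\right).\tag{8}$$
For $K\ge2$, (7) implies (8), because $\ln(eNKL)\le K^2\ln(NKL)$ and $\pi^2/(3K^3L^2)<1$.

For $K=1$, removing the factor $e$ inside the logarithm takes one more estimate. If $N=1$ or $NL\le\max(M,5)$, then (8) follows from $Reg\le(N-1)L\Delta_{\max}$ and $\Delta_{\min}\le1$. Otherwise $n^N\le(NL)^2$. A charge to $j$ when $n_j^t=kL$ requires $q_j+\Delta_{\min}\le\hat q_j^t$ by (6), and hence
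$$kL\Delta_{\min}^2\le\big(|Z_{j,k}|+2\sqrt{\ln(NL)}\big)^2\le3Z_{j,k}^2+6\ln(NL).$$
By Lemma 4 and Markov's inequality, this has probability at most $\min\{1,2(NL)^3e^{-kL\Delta_{\min}^2/2}\}$. Bounding the sum over $k\ge1$ by an integral, the expected number of charges to $j$ is at most
$$\frac{6\ln(NL)+2\ln2+2}{L\Delta_{\min}^2}\le\frac{8\ln(NL)}{L\Delta_{\min}^2},$$
since $NL\ge6$. The early rounds contribute at most $M\Delta_{\max}\pi^2/(3L^2)$, and $\pi^2/(3L^2)\le1+\pi^2/(3L^3)$. This proves (8).

### B. The Stackelberg Equilibrium Analysis

This subsection is independent of Theorem 6. The game becomes simple when both leaders are viewed as choosing the total sensing time $s$. Assume that all $\bar q_i>0$, and put
$$A=\sum_i\frac1{2\bar q_ia_i},\qquad B=\sum_i\frac{b_i}{2a_i},\qquad c=\lambda+\frac BA,\qquad d=\theta+\frac1A .$$

**Theorem 7.** *Let $p$ and the $\tau_i$ be unconstrained, and let $p^J\in[p^J_{\min},p^J_{\max}]$. Set $\Phi=-\infty$ where its logarithm is undefined, and assume $1+\bar q(p^J_{\max}-c)/(2d)>0$. Let $s_0$ be the larger root of $(1+\bar qs)(c+4ds)=\omega\bar q$. Then the game has a unique backward-induction solution. In it, $p^{J*}$ is the point of $[p^J_{\min},p^J_{\max}]$ nearest to $c+2ds_0$, and*
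$$p^*=\frac{p^{J*}A-\lambda A+2\theta AB+B}{2A(1+\theta A)},\qquad \tau_i^*=\frac{p^*-\bar q_ib_i}{2\bar q_ia_i}.\tag{9}$$

*Proof.* Each $\Psi_i$ is a strictly concave quadratic, maximized at $\tau_i=(p-\bar q_ib_i)/(2\bar q_ia_i)$. Thus $s=Ap-B$, and choosing $p$ amounts to choosing $s$.

The platform's profit becomes $(p^J-c)s-ds^2$, which is maximized only at $s=(p^J-c)/(2d)$. Substituting this into $p=(s+B)/A$ gives (9).

The consumer's profit becomes $\omega\ln(1+\bar qs)-cs-2ds^2$. This is strictly concave on $s>-1/\bar q$ and stationary at $s_0$. Since $p^J=c+2ds$, the unique best admissible price is $p^{J*}$. □

Theorem 7 differs from the printed [1, Theorem 20] in two ways. First, [1, Eq. (21)] has $-B$ where (9) has $+B$, so that price does not maximize the platform's profit when $B>0$. Second, [1, Def. 13] holds the sensing times fixed while a leader changes its price. Read literally, this rewards every price cut when $s>0$, so we let the followers respond. We make no claim about the game with constraints on $p$ and $\tau_i$.

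## V. Related Works

We review the earlier work under two headings and identify what the proof borrows.

**UCB and CMAB analysis:** The chain (6) is the classical optimism argument for UCB1 [2]. The radius (3) and the counter argument of [1] parallel those of Gai et al. [3]. Comparing one selected arm with one omitted optimal arm is the uniform-matroid case of the exchange argument of Kveton et al. [5]. The saving of $K^2$ is due to that idea, and their bound has a better dependence on the gaps than (7).

The closest proofs are the per-round failure analyses of [4], [6]. They are already much shorter than the proof in [1], so our gain over them is smaller. It consists of removing the tail estimates, the failure event of each round, and the summation over rounds. The series defining $Y$ takes over the role of their union bound and has no round index. Slivkins [7] and Krishnamurthy [8] also separate a probabilistic step from a deterministic one, but they use one high-probability event and a radius that depends on the horizon.

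**Pathwise bounds:** The first step of Lemma 4 is Hoeffding's lemma [9], and the Gaussian integration is a textbook device [10, Ch. 2]. Controlling many fluctuations by one integrable sum or integral is an old idea, familiar from Garsia, Rodemich and Rumsey [11]. Cowan and Katehakis [12] use almost surely finite random times to study index policies asymptotically. Our contribution is the choice (4), which makes such a time explicit and integrable and gives the finite-time inequality (5). We are not aware of an earlier UCB proof in this form.

## VI. Conclusion

For qualities in $[0,1]$ with fixed conditional means, the regret theorem of CMAB-HS follows from two facts. All confidence intervals are correct from time $Y/(KL)^3$ onward, and $E[Y]\le M\pi^2/3$. Together with the usual comparison of two UCB values, they give regret $O(MK\ln(NKL))$ for fixed gaps.
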